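# A Square-Root Threshold for Memory Search in an Adaptive Resonance Architecture

Claude

*Autonomous unpublished manuscript*

After learning stabilizes, the ART 1 network of Carpenter and Grossberg recognizes its coded patterns without search. An unfamiliar pattern, however, may reset many category nodes before it reaches one that it matches. This article determines how far a better bottom–up filter can shorten that search in the worst case. The reset and fast learning laws for binary patterns are retained. The filter may be any family of real polynomials of degree at most $d$ in the $M$ input bits, redesigned before each trial. Two properties, which the original network has for suitable parameters, are required. The system must be *conservative*: it alters no template when some category accepts the input as that category stands. It must also be *economical*: it opens no new category when an old one matches. Three results are proved for each fixed vigilance $0<\rho<1$. Linear filters can be forced to make $N-1$ resets with $N$ learned categories, of which exactly one matches. For every $\varepsilon>0$ there is a $c>0$ such that, for large $M$, filters of degree at most $c\sqrt M$ can be forced to make $N^{1-\varepsilon}$ such resets, with $N\ge 2^{cM}$. Conversely, an explicit filter makes no resets at all. Its degree is $O(\sqrt M)$ for rational $\rho$, and $O(\sqrt M\log M)$ in general.

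## 1. INTRODUCTION: THE COST OF MEMORY SEARCH

In the adaptive resonance architecture of Carpenter and Grossberg [1], now called ART 1, a bottom–up filter ranks the category nodes. An orienting subsystem tests them in that order and resets each node whose template fits the input too poorly. Theorem 6 of [1] shows that, once learning has stabilized, each familiar pattern that can be coded reaches its node at once. Theorem 7 describes the order of search in general, when a network parameter is small. The authors also argue informally that the orienting subsystem is indispensable (their Sect. 1C), and that the search stays efficient as the code grows (their Sect. 2B).

Can direct access, or at least a short search, be extended to every pattern that matches a learned category? A long search might be an accident of the Weber Law weights used in [1]. We show that it follows from two properties of the network, however the weights are chosen.

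### A. *Conservation*

A template loses features whenever it codes an input that does not contain it. If some matching template is contained in the input, no such loss is needed. A *conservative* system always selects such a template when there is one. The name follows the conservative limit of [2].

### B. *Economy*

A system can avoid search by giving unfamiliar inputs new nodes, but it then fails to abstract prototypes from exemplars. An *economical* system recruits a new node only when no learned category matches.

### C. *Speed*

The third desirable property is that few nodes be reset. Linear filters can have any two of the three properties. Fix a vigilance $0<\rho<1$, and consider systems that are both conservative and economical.

Theorem 1 shows that a linear filter can be forced to search all the other learned nodes before the only matching one. Thus, as a function of the number of categories, the worst case of ART 1 cannot be improved by a single reset.

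We then let each pathway carry a product of up to $d$ input bits. Following Minsky and Papert [3], we call $d$ the *order* of the filter. Theorem 2 shows that exponentially long searches persist up to an order proportional to $\sqrt M$, where $M$ is the number of input features. Theorem 3 shows that, for rational $\rho$, a larger multiple of $\sqrt M$ removes search entirely.

### D. *Earlier Work*

Convergence, access, and reset properties of the Weber Law filter were studied in [4–6]. The closest earlier results are Theorem 7 of [1] and the analysis by Georgiopoulos *et al.* [7] of how the search order varies with the choice parameter. Other authors have reduced the cost of search by reorganizing the serial algorithm [8], or by changing how choice and match are combined [9, 10]. See [11] for a survey. These works treat particular designs. We know of no earlier lower bound on search that holds for arbitrary weights, even in the linear case.

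Several of our tools are borrowed. Averaging a polynomial over inputs of equal weight is due to Minsky and Papert [3]. The discrete use of Markov's inequality comes from [12, 13], and Nisan and Szegedy [14] used it to obtain square-root degree bounds. Distributions that look alike on every $d$ coordinates are studied in [15]. Algebraic curves are used in secret sharing to combine this property with multiplication [16].

Sections 2 and 3 define the model and give examples. Section 4 shows how a prescribed code can be taught to every economical system. Sections 5–7 prove the three theorems. The Appendix states the classical facts that are used.

## 2. THE MODEL: RESONANCE WITH AN ARBITRARY ADAPTIVE FILTER

An input $I$ is a nonempty subset of $M$ features, identified with its binary vector. Each *committed* node $v_j$ has a template $V_j$, which is also a set of features. We call $V_j$ a *subset template* if $V_j\subseteq I$. The number of committed nodes is $N$, and initially $N=0$. On each trial there are finitely many nodes, at least one of which is uncommitted. The vigilance $\rho$ is fixed, with $0<\rho<1$.

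*Match Rule*

A committed node $v_j$ *matches* $I$ if

$$|I\cap V_j|\ge\rho|I|. \tag{1}$$

An uncommitted node accepts every input.

*Search Rule*

Before each trial the system assigns to every node a real polynomial $T_j$, of degree at most $d$, in the input bits. The nodes are then tried in decreasing order of $T_j(I)$. Each committed node that fails (1) is *reset*. The search ends at the first node that matches or is uncommitted.

Ties are broken by a priority list fixed before the input arrives. Adding small constants to the $T_j$ reproduces this list, so in proving lower bounds we may assume that no ties occur.

*Fast Learning Rule*

If the search ends at a committed node $v_j$, then

$$V_j\leftarrow I\cap V_j. \tag{2}$$

If it ends at an uncommitted node, that node becomes committed with template $I$.

*Definitions*

These rules define a *system of order $d$*. It is *linear* if $d=1$. The coefficients of $T_j$ may have any sign and size. They may depend upon $\rho$, upon all the templates, and upon the whole past history.

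A system is *economical* if the search ends at a committed node whenever some committed node matches. It is *conservative* if the search ends at a committed node with a subset template whenever some such node matches.

## 3. LINEAR FILTERS WITH TWO OF THE THREE PROPERTIES

By Theorems 2–4 of [1], fast learning ART 1 is a linear system in this sense. Its committed nodes use the Weber Law filter

$$T_j(I)=\frac{L\,|I\cap V_j|}{L-1+|V_j|},\qquad L>1. \tag{3}$$

Suppose that its initial bottom–up weights are less than $M^{-2}$. A matching node then has $T_j\ge1/M$ and an uncommitted node has $T_j<1/M$, so the system is economical. If also $L-1\le 1/M$, Lemma 1 of [1] puts a largest subset template first among the committed nodes, whenever subset templates exist. That template matches if any subset template does. Hence the system is also conservative.

For the other examples, let $\rho=P/Q$ with $P,Q$ positive integers. This loses no generality at a given $M$, since (1) is unchanged when $\rho$ is replaced by the least fraction $\ge\rho$ with denominator at most $M$. Put

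$$\eta=\frac1{2Q},\qquad w_j=|V_j|-\rho|I|+\eta,\qquad t_j=|V_j\setminus I|. \tag{4}$$

Both $w_j$ and $t_j$ are affine in the input bits. The numbers $w_j$ and $w_j-t_j$ are odd multiples of $\eta$, and $v_j$ matches iff $w_j-t_j>0$. Give uncommitted nodes the value $0$.

The filter $T_j=w_j-t_j$ is economical and causes no resets. It is not conservative, because it prefers a large overlap to a smaller subset template. The filter $T_j=w_j-(M+1)t_j$ is positive exactly for matching subset templates. It is conservative and causes no resets, but it is not economical and never refines a template.

Each of the two relevant conditions on a single node is thus a linear threshold condition. The difficulty lies in placing different nodes on one common scale.

## 4. CODES THAT EVERY ECONOMICAL SYSTEM LEARNS

A system might hope to escape a lower bound by never learning the troublesome templates. The next lemma excludes this.

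LEMMA 1 (Forced codes). *Let $V_1,\dots,V_N$ be nonempty sets, none of which contains another. Let $Z$ be a set of features disjoint from all of them, with $|V_j|+|Z|>|V_j|/\rho$ for each $j$. Then there is a training sequence after which every economical system has exactly the templates $V_1,\dots,V_N$.*

*Proof.* For $j=1,\dots,N$ in turn, present all the inputs $I=V_j\cup Z'$ with $Z'\subseteq Z$ and $|I|=\lfloor |V_j|/\rho\rfloor$. Since $|Z'|<|Z|$, their intersection is $V_j$. Each satisfies $|V_j|-1<\rho|I|\le|V_j|$.

An earlier template meets $I$ in at most $|V_j|-1$ features, so it does not match. The first of these inputs therefore commits a new node. The template of that node always contains $V_j$, so it matches the remaining inputs of the group. By economy it codes them all, and by (2) it contracts to $V_j$. ∎

## 5. EXHAUSTIVE SEARCH BY LINEAR FILTERS

THEOREM 1 (Exhaustive search). *Fix $0<\rho<1$. For every $N\ge2$ there is a training sequence on $M=O(N^5)$ features with the following property. After it, every conservative and economical linear system has $N$ committed nodes. Moreover, for each such system some input matches exactly one of these nodes and resets the other $N-1$ first.*

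*Proof.* Put

$$K=N+4,\qquad \Delta=10KN,\qquad b_j=(N+j)N\Delta,\qquad S=\sum_{j=1}^N b_j. \tag{5}$$

The features form disjoint sets: a core $C$ of size $c=\lceil 5S/(1-\rho)\rceil$, blocks $B_j$ of size $b_j$, and a padding set $Z$ of size $\lceil (c+S)/\rho\rceil-c$. Thus $M=O(N^5)$. Lemma 1 supplies a training sequence for the templates $V_j=C\cup B_j$. Since $c(1/\rho-1)\ge 5S/\rho$,

$$c+S+\lceil |Z|/2\rceil\le c/\rho. \tag{6}$$

*Step 1: What conservation implies for a pair of nodes.* Fix $j\ne k$, and consider patterns containing $C$. Let $x$ and $y$ indicate the features *missing* from $B_j$ and $B_k$, respectively. Let $r$ indicate the features *present* outside $V_j\cup V_k$. Then

$$T_j-T_k=E(r)-p(x)+q(y), \tag{7}$$

where $E$ is affine and $p,q$ are linear forms. Let $\lambda$ and $\mu$ be the mean coefficients of $p$ and $q$, and put $\Lambda=|\lambda|+|\mu|$.

Split the features outside $V_j\cup V_k$ into two halves, each containing no whole block and at most $\lceil|Z|/2\rceil$ padding features. Suppose that $r$ is supported in one half. By (6), every committed node matches. If $x=0$ and $y\neq0$, then $V_j$ is the only subset template. If $y=0$ and $x\ne0$, then $V_k$ is the only one. Conservation gives

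$$-q(y)<E(r)<p(x)\qquad\text{for all nonzero binary }x,y. \tag{8}$$

Averaging over unit vectors yields $-\mu<E(r)<\lambda$. Hence $\Lambda>0$ and $|E(r)|<\Lambda$.

A general binary $r$ is the sum of its restrictions $r_1,r_2$ to the two halves, and $E(r)=E(r_1)+E(r_2)-E(0)$. Using also (8) with $r=0$, we obtain

$$|E(r)|<3\Lambda,\qquad q(y)>-\Lambda \tag{9}$$

for all binary $r,y$. By convexity, (9) holds whenever the coordinates lie in $[0,1]$.

*Step 2: Separating all pairs.* Define

$$\varphi(\theta)=\mu(b_k-\theta)-\lambda(b_j-\theta).$$

Then

$$|\varphi(b_j)|+|\varphi(b_k)|=\Lambda|b_k-b_j|\ge10KN^2\Lambda. \tag{10}$$

We claim that $|\varphi(\theta)|\le K\Lambda$ for at most one $\theta\in\{\Delta,2\Delta,\dots,N^2\Delta\}$. Two such values would bound the absolute slope of $\varphi$ by $2K\Lambda/\Delta$. Then $|\varphi|\le(1+4N^2)K\Lambda$ on $[0,2N^2\Delta]$. This interval contains $b_j$ and $b_k$, which contradicts (10).

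Exchanging $j$ and $k$ changes the sign of $\varphi$ and preserves $\Lambda$. There are fewer than $N^2$ unordered pairs. With subscripts now showing the pair, we can therefore fix one of the candidate values $\theta$ such that

$$|\varphi_{jk}(\theta)|>K\Lambda_{jk}\qquad\text{for all }j\neq k.$$

Consider the fractional pattern that equals $1$ on $C$, $\theta/b_l$ on each $B_l$, and $0$ on $Z$. Choose $k$ so that $T_k$ is least on this pattern among the committed nodes. There, (7) reads $T_j-T_k=E_{jk}(r)+\varphi_{jk}(\theta)\ge0$. By (9), $\varphi_{jk}(\theta)>-3\Lambda_{jk}$, and consequently

$$\varphi_{jk}(\theta)>K\Lambda_{jk}\qquad\text{for all }j\ne k. \tag{11}$$

*Step 3: A binary input that matches only $v_k$.* For each $j\ne k$, averaging gives a binary vector $x_j$ on $B_j$, with $b_j-\theta$ ones, such that

$$p_{jk}(x_j)\le\lambda_{jk}(b_j-\theta). \tag{12}$$

On $B_k$, consider the vectors $y\in[0,1]^{B_k}$ that satisfy the $N$ equations

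$$\sum_i y_i=b_k-\theta-N,\qquad q_{jk}(y)=\mu_{jk}(b_k-\theta-N)\quad(j\ne k).$$

This polytope contains a constant vector. It therefore has a vertex $y$, and a vertex has at most $N$ fractional coordinates. Round them up to obtain a binary vector $\bar y$ with fewer than $b_k-\theta$ ones. Applying (9) to $\bar y-y$ gives

$$q_{jk}(\bar y)>\mu_{jk}(b_k-\theta)-(N+1)\Lambda_{jk}. \tag{13}$$

Form $I$ from the core and the blocks by deleting the features marked by the $x_j$ and by $\bar y$. Add padding until $|I|=\lfloor(c+\theta+1)/\rho\rfloor$. This is possible by (6) and the size of $Z$. Now

$$c+\theta<\rho|I|\le c+\theta+1.$$

Each $V_j$ with $j\neq k$ meets $I$ in $c+\theta$ features, whereas $V_k$ meets it in at least $c+\theta+1$. Thus only $v_k$ matches. By (7), (9), and (11)–(13),

$$T_j(I)-T_k(I)>\varphi_{jk}(\theta)-(N+4)\Lambda_{jk}>0\qquad(j\ne k).$$

By economy the search continues until it reaches $v_k$, so it resets all the other committed nodes. ∎

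## 6. EXPONENTIAL SEARCH BY HIGHER-ORDER FILTERS

THEOREM 2 (Exponential search). *Fix $0<\rho<1$ and $0<\varepsilon<1$. There is a $c>0$ such that, for all sufficiently large $M$, some training sequence on $M$ features has the following property. After it, every conservative and economical system of order $d\le c\sqrt M$ has the same $N\ge2^{cM}$ templates. Moreover, for each such system some input matches exactly one committed node and causes at least $N^{1-\varepsilon}$ resets.*

We first treat an idealized filter that sees only three numbers: a template size $a$, a count $t$ of missing features, and an input size $z$. The two sizes are measured from fixed baselines. Afterwards we build a code on which any filter with short searches can be averaged into an idealized one.

Fix a positive integer $n$ and a number $0\le\delta<1$. For $z=0,\dots,n$, let

$$\theta(z)=\lceil\rho z-\delta\rceil. \tag{14}$$

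Then $0\le\theta(z)\le n$ and $|\theta(z)-\rho z|<1$. A *state* is a pair of integers $(a,t)$ with $0\le a\le2n$ and $0\le t\le2n+1$. It *matches at $z$* if $a-t\ge\theta(z)$.

LEMMA 2 (No common scale). *Let $p=\lceil1/\rho\rceil$, $d\ge1$, and $n\ge15000\,p\,d^2$. There are no real polynomials $F_0(t,z),\dots,F_{2n}(t,z)$ of total degree at most $d$ such that, for each $z=0,\dots,n$:*

*(i) $F_a(0,z)>F_b(t',z)$ whenever the states $(a,0)$ and $(b,t')$ both match at $z$ and $t'\ge1$;*

*(ii) $F_a(t,z)>F_b(t',z)$ whenever the state $(a,t)$ matches at $z$ and the state $(b,t')$ does not.*

*Proof of Lemma 2.* Suppose that such polynomials exist. Fix $z$. Let $F^+$ and $F^-$ be the largest and smallest values of $F_a(t,z)$ over the matching states with $t\ge1$. Put $\Delta=F^+-F^-$.

The states $(2n,t)$ match for $t\le J=2n-\theta(z)$, and $J\ge n$. By the Discrete Markov Inequality of the Appendix, $t\mapsto F_{2n}(t,z)$ has absolute slope at most $\Delta/100$ on $[0,J+1]$. Conditions (i) and (ii) give

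$$F_{2n}(0,z)>F^+\ge F_{2n}(1,z),\qquad F_{2n}(J,z)\ge F^->F_{2n}(J+1,z).$$

In particular $\Delta>0$. Define two polynomials of degree at most $d$ by

$$B(z)=F_{2n}(2n-\rho z,\,z),\qquad P(z)=F_{2n}(0,z)-B(z).$$

Since $|2n-\rho z-J|<1$, the slope bound yields

$$|B(z)-F^-|\le0.02\Delta,\qquad 0.98\Delta\le P(z)\le1.03\Delta.$$

Thus $P(z)>0$. Using (i) and (ii) again, we find that for every $z=0,\dots,n$,

$$\begin{aligned}
|F_a(t,z)-B(z)|&\le2P(z)&&\text{if $(a,t)$ matches and }t\ge1,\\
F_a(0,z)-B(z)&\ge0.9P(z)&&\text{if $(a,0)$ matches},\\
F_a(t,z)-B(z)&\le0.1P(z)&&\text{if $(a,t)$ does not match}.
\end{aligned} \tag{15}$$

The scale $P(z)$ may vary greatly with $z$. To control it, choose $z^*\in\{0,\dots,n\}$ that maximizes $W(z)=z^{5d}P(z)$. We claim that $z^*>n/4$.

Let $s=\lfloor n/(2d)\rfloor\ge n/(4d)$. Let $P_1$ be the largest value of $P$ at the points $n,n-s,\dots,n-ds$, all of which are at least $n/2$. For $0\le z\le n$, Lagrange interpolation gives

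$$|P(z)|\le P_1\sum_{i=0}^d\frac{(n/s)^d}{i!\,(d-i)!}\le P_1\frac{(8d)^d}{d!}<32^dP_1.$$

For $z\le n/4$ it follows that $W(z)<(n/2)^{5d}P_1\le W(z^*)$, as claimed.

Now put $a=\theta(z^*)$ and

$$G(t,z)=\frac{z^{5d}\,[F_a(t,z)-B(z)]}{W(z^*)}.$$

This polynomial has degree at most $6d$. At $z^*$ the state $(a,0)$ matches and $(a,1)$ does not, so by (15),

$$G(0,z^*)-G(1,z^*)\ge0.8. \tag{16}$$

Let $J'=\lfloor z^*/p\rfloor$, so that $J'\ge102(6d)^2$. For $1\le j\le J'$ we have $\theta(z^*-pj)\le a-j$, because $\rho p\ge1$. Hence both $(a,j)$ and $(a,1)$ match at $z^*-pj$. By (15) and the choice of $z^*$, the polynomials

$$j\mapsto G(j,z^*-pj)\qquad\text{and}\qquad j\mapsto G(1,z^*-pj)$$

take values in $[-2,2]$ at $j=1,\dots,J'$. By the Discrete Markov Inequality, each changes by at most $0.04$ between $j=1$ and $j=0$. They agree at $j=1$, so they differ by at most $0.08$ at $j=0$. This contradicts (16). ∎

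Two obstacles remain. An actual filter sees the whole input and may be tuned to the whole code. Also, one misranked node costs only one reset. We meet both obstacles with two kinds of input. In the first kind a node has no close competitor in its half of the code, so that conservation constrains its own value. In the second kind it is hidden among exponentially many equally placed nodes. The two kinds will look alike, on average, to every polynomial of degree $d$.

*Proof of Theorem 2.* We may assume that $d\ge1$. Choose a positive integer $r$ with $3/(r+3)<\varepsilon$ and a prime power $u\ge60r+2$. Put $q=u^2$ and $\mathbb F=\mathbb F_q$.

For each $m=(u-2)u^i$, the Appendix supplies spaces $R_j$ of functions of degree at most $j$, evaluated at $m$ points, with genus $\Gamma\le m/(60r)$. Put

$$k=\lfloor m/(10r)\rfloor,\qquad n=\lfloor m/10\rfloor.$$

For large $m$ we have $\Gamma\le k/3$. The construction needs at most $C'm$ features, where $C'$ depends only upon $\rho$ and $\varepsilon$. We take the largest available $m\le M/C'$, so that $m=\Theta(M)$. If $c$ is small and $M$ is large, then $d\le k/3$ and $n\ge15000\lceil1/\rho\rceil d^2$.

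### A. *The Code*

Choose $g_0,\dots,g_{2n}\in R_{3k}$ in distinct cosets of $R_{2k}$. This is possible because there are $q^k$ cosets. Divide the features into the following disjoint sets:

- a core $C$ of size $\lceil3mq^r/(1-\rho)\rceil$;
- an ordered set $H$ of size $2n$, whose first $a$ elements form $H_a$;
- for each *side* $\sigma\in\{1,2\}$, the *address features* $(\sigma,i,x,y)$, with $1\le i\le m$, $x\in\mathbb F^r$, and $y\in\mathbb F$;
- a padding set $Z$, consisting of all remaining features.

Put $m_0=|C|+m$. We choose $C'$ so that $|Z|\ge(m_0+2n)/\rho$.

There is one node for each quadruple $(\sigma,a,f,g)$ with $0\le a\le2n$, $f\in(R_k)^r$, and $g\in g_a+R_{2k}$. Its template is

$$V=C\cup H_a\cup\{(\sigma,i,f(i),g(i)):1\le i\le m\}, \tag{17}$$

which has size $m_0+a$. Since $3k<m$, distinct nodes have distinct sets of $m$ address features. No template therefore contains another, and Lemma 1 supplies the training sequence. The number of nodes is

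$$N=2(2n+1)\,|R_k|^r\,|R_{2k}|. \tag{18}$$

Fix the filter that the system holds after training. Let $\ell$ be the largest number of resets caused by an input that matches exactly one committed node. By economy, on each such input at most $\ell$ committed nodes outrank the matching node.

### B. *The Inputs*

Put $s_0=\lfloor m_0/\rho\rfloor$. The size of $C$ ensures that $s_0\ge|C|+3mq^r$. Choose disjoint sets $Z_0,Z_1\subseteq Z$ with

$$|Z_0|=s_0-|C|-2n-2mq^r,\qquad |Z_1|=n.$$

Each input that we use consists of $C\cup H\cup Z_0$, a subset $\zeta$ of $Z_1$, and, on each side $\sigma$, the $mq^r$ address features

$$(\sigma,\,i,\,x,\,e(i)\cdot x+\beta_i),\qquad 1\le i\le m,\quad x\in\mathbb F^r. \tag{19}$$

The *direction* $e$ and the *offset* $\beta$ are chosen separately on the two sides.

If $|\zeta|=z$, the input has size $s_0+z$. Take $\delta=m_0-\rho s_0$ in (14). A node with index $a$, of whose features $t$ are missing from the input, then satisfies (1) exactly when the state $(a,t)$ matches at $z$. In particular, it fails (1) if $t>2n$.

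Fix $h\in R_{4k}\setminus R_{3k}$. Call a direction *wide* if $e\in(R_k)^r$, and *narrow* if $e\in(h,h^2,\dots,h^r)+(R_k)^r$. To *aim* a side at a target node $(\sigma,a,f,g)$, choose a direction $e$ and an error vector $\alpha\in\{0,1\}^m$ supported on the first $2n+1$ positions. Then set

$$\beta_i=g(i)-e(i)\cdot f(i)+\alpha_i. \tag{20}$$

Consider any node $(\sigma,a',f',g')$ on that side. Its feature at position $i$ is missing exactly when $\psi(i)\ne\alpha_i$, where

$$\psi=(g'-g)-e\cdot(f'-f).$$

The target itself has $|\alpha|$ missing features. For both kinds of direction, $\deg\psi\le4rk+k\le m/2$. If $\psi\ne0$, the node thus has at least $m/2-(2n+1)>2n$ missing features and does not match. It remains to see when $\psi=0$.

If $e$ is wide, then $\psi=0$ implies $g'-g\in R_{2k}$, and hence $a'=a$. Such a node has the same state as the target.

If $e$ is narrow, then $\psi=0$ only for the target. This is clear when $f'=f$. Otherwise let $j$ be the largest index with $f'_j\ne f_j$. The term $h^j(f'_j-f_j)$ of $\psi$ has degree at least $j\deg h$. Every other term has degree at most $\max\{(j-1)\deg h+k,\,3k\}$, which is smaller. Hence $\psi\ne0$.

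From now on, a side uses a narrow direction if the state $(a,|\alpha|)$ of its target matches at $z$, and a wide direction otherwise. With this convention, *no committed node other than the two targets can match*.

### C. *A Small Family of Tests*

Put $S=(mq^r)^d+1$. Consider a distribution on words of length between $d$ and $m$, over an alphabet of size at most $q^r$. Its marginals on all sets of $d$ coordinates form a vector with at most $S-1$ entries. By Carathéodory's theorem, some distribution on at most $S$ words of its support has the same marginals.

Fix such a reduced distribution for each of the following:

- uniform $\gamma\in R_k$;
- uniform $\xi\in(R_k)^r$;
- uniform $\alpha\in\{0,1\}^{2n+1}$ of weight $t$, for each $t$;
- uniform $\zeta\subseteq Z_1$ of size $z$, for each $z$.

Here functions are identified with their words of values. By property (F3) of the Appendix, the values of $\gamma$ at any $d$ positions are independent and uniform. The same holds for $\xi$.

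A *test* consists of a pair $(z,\zeta)$ and, for each side, a list $(a,t,\gamma,\xi,\alpha)$, where all the words are taken from the corresponding reduced supports. There are at most $m^5S^7$ tests.

To turn tests into inputs, choose independent uniform *seeds*

$$f^{\sigma a}\in(R_k)^r,\qquad g^{\sigma a}\in g_a+R_{2k},\qquad e^{\sigma a}\in(R_k)^r$$

for every $\sigma$ and $a$. In a test, side $\sigma$ is aimed at the node $(\sigma,a,f^{\sigma a},g^{\sigma a}+\gamma)$ with error $\alpha$. Its direction is $e^{\sigma a}+\xi$, plus $(h,\dots,h^r)$ if a narrow direction is required.

A test *fails* if exactly one target matches and the other target outranks it. We claim that, over the choice of seeds, each test fails with probability at most $\ell/|R_k|^r$.

Whether a target matches depends only upon the test. Suppose that exactly one does. On the other side, the target's functions $f,g$ and the wide direction $e$ are independent and uniform. The input depends upon them only through $(e,\,g-e\cdot f)$. Since $e\cdot f\in R_{2k}$, this pair is independent of $f$.

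Condition on this pair and on the seeds of the matching side. The input is now fixed and matches exactly one committed node. The nonmatching target is still uniform over $|R_k|^r$ distinct nodes, of which at most $\ell$ outrank the matching node. This proves the claim.

Suppose, for a contradiction, that

$$\ell<\frac{|R_k|^r}{m^5S^7}. \tag{21}$$

By the union bound, we can then fix seeds for which no test fails.

### D. *Averaging the Filter*

Fix $z$, a state $(a,t)$ on side $\sigma$, and a state $(b,t')$ on the other side. Draw $\zeta$ and both triples $(\gamma,\xi,\alpha)$ from their reduced distributions, with all seven words independent. We claim that the expected filter value of the target on side $\sigma$ equals $F^\sigma_a(t,z)$, where $F^\sigma_a$ is a polynomial of total degree at most $d$ that does not depend upon $(b,t')$.

Condition on the word $\gamma$ of side $\sigma$. This fixes the target, and hence its polynomial $T_j$. Apart from features that are constantly on or off, each monomial of $T_j$ is a product of three independent factors.

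The first factor involves address features of the other side. It depends upon the pairs $(e(i),\beta_i)$ of that side at no more than $d$ positions. There the directions are uniform because of $\xi$. Given $\xi$ and $\alpha$, the offsets are uniform because of $\gamma$, by (20). The expectation of this factor is therefore a constant.

The second factor involves $d_1$ address features of side $\sigma$. By (20), it depends upon the pairs $(e(i),\alpha_i)$ at no more than $d_1$ positions. There the directions are uniform and independent of $\alpha$, *whether they are narrow or wide*. Averaging over them leaves a fixed multilinear polynomial in $\alpha$ of degree at most $d_1$. A product of $j$ distinct coordinates among the first $2n+1$ has expectation $\binom tj/\binom{2n+1}j$. The expectation of this factor is thus a polynomial in $t$ of degree at most $d_1$.

The third factor involves $d_2$ features of $Z_1$. In the same way, its expectation is a polynomial in $z$ of degree at most $d_2$.

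Since $d_1+d_2\le d$, the claim follows by summing over monomials and averaging over $\gamma$.

Now suppose that $(a,t)$ and $(b,t')$ are related as in condition (i) or (ii) of Lemma 2, with $t=0$ in case (i). In case (i), exactly the two targets match, and only the first has a subset template. Conservation ranks it above the second. In case (ii), the first target outranks the second because no test fails. Either state may be placed on either side, so taking expectations gives

$$F_a^1(t,z)>F_b^2(t',z),\qquad F_a^2(t,z)>F_b^1(t',z).$$

The polynomials $F_a=F_a^1+F_a^2$ then satisfy (i) and (ii), contrary to Lemma 2. Hence (21) is false.

### E. *Counting the Resets*

By property (F2) and $\Gamma\le k/3$, we have $|R_k|\ge q^{2k/3}$ and $|R_{2k}|\le|R_k|^3$. Thus (18) gives

$$2^{cM}\le N\le m\,|R_k|^{r+3}$$

for small enough $c$. Moreover $\log(m^5S^7)=O(\sqrt M\log M)=o(\log N)$. Therefore

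$$\ell\ge\frac{|R_k|^r}{m^5S^7}\ge N^{r/(r+3)-o(1)}\ge N^{1-\varepsilon}$$

for all sufficiently large $M$. ∎

## 7. DIRECT ACCESS BY EVERY INPUT PATTERN

The ratio $(w_j-t_j)/w_j$, in the notation (4), would make an ideal filter wherever $w_j>0$. It equals $1$ for subset templates, lies between $0$ and $1$ for other matching templates, and is negative otherwise. We replace $1/w_j$ by a polynomial that is positive at every attainable value of $w_j$. It is built from a power of the Fejér kernel, a classical device of approximation theory [17].

THEOREM 3 (Elimination of search). *Let $\rho=P/Q$, with integers $0<P\le Q$. Put*

$$k=\lceil2\sqrt{M+1}\,\rceil,\qquad \mu=\max\{2,\lceil\log_4(2Q)\rceil\}.$$

*There is a conservative and economical system of order at most $\mu k$ that never resets a node. Each polynomial $T_j$ depends only upon $V_j$, $\rho$, and $M$. For arbitrary real $0<\rho<1$, order $O(\sqrt M\log M)$ suffices.*

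*Proof.* Let $C_k$ be the Chebyshev polynomial of degree $k$, and put $R=M+1$. Define

$$K(w)=\frac{R\,[1-C_k(1-2w/R)]}{2k^2w}.$$

Since $C_k(1)=1$ and $C_k'(1)=k^2$, this is a polynomial of degree $k-1$ with $K(0)=1$. We have $|C_k|\le1$ on $[-1,1]$, and $C_k(1+x)\ge1+k^2x$ for $x\ge0$. Hence

$$0\le K(w)\le\frac1{4w}\quad(0<w\le R),\qquad K(w)\ge1\quad(w<0). \tag{22}$$

Let

$$G(w)=1+(w/\eta-1)K(w)^\mu.$$

Then $G(0)=0$, so $G(w)/w$ is a polynomial of degree $\mu(k-1)$. Give uncommitted nodes the value $0$, and give committed nodes the

*Search-Free Filter*

$$T_j=(w_j-t_j)\,\frac{G(w_j)}{w_j}. \tag{23}$$

Its order is at most $\mu k$.

Every attainable value of $w_j$ is negative or lies in $[\eta,R]$. By (22), $G(w)\le w/\eta<0$ in the first case, and $G(w)\ge1$ in the second. Thus $G(w_j)/w_j>0$. It follows that $T_j>0$ if $v_j$ matches, and $T_j<0$ otherwise. The first node tried is therefore a matching node if one exists, and an uncommitted node if not. The system is economical and makes no resets.

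A matching subset template has $t_j=0$, so $T_j=G(w_j)\ge1$. Any other matching template has $w_j>t_j\ge1$. Since $4^{-\mu}\le\eta$ and $\mu\ge2$, inequality (22) then gives $G(w_j)\le1+1/w_j$, and so

$$T_j\le(1-1/w_j)(1+1/w_j)<1.$$

The system is thus conservative.

For real $\rho$, use the equivalent fraction with $Q\le M$ described in Section 3. ∎

Theorems 2 and 3 together locate the transition up to a constant factor.

COROLLARY 1 (Square-root threshold). *For each rational $0<\rho<1$ there are constants $c,C>0$ such that the following holds for large $M$. Every conservative and economical system of order at most $c\sqrt M$ can be forced to make at least $2^{cM}$ resets on an input that matches a learned category. Some conservative and economical system of order at most $C\sqrt M$ makes no resets on any input sequence.*

## 8. CONCLUDING REMARKS: SELF-SCALING AND THE NEED FOR AN ORIENTING SUBSYSTEM

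The results support one informal claim of [1] and limit another. The orienting subsystem is necessary, in the sense that no filter of low order can be both conservative and economical without resets. The search, however, cannot be efficient in the worst case for such a filter, even if all weights are recomputed after each trial.

The obstruction comes from the self-scaling match criterion (1), applied to inputs of different sizes. If all inputs have one size, as under complement coding [2], then each $w_j$ is positive and independent of the current input. The linear filter $1-t_j/w_j$ then has all three properties. Normalizing the inputs thus removes a barrier that no choice of linear weights can remove.

The lower bounds count resets in an architecture that tests one node at a time. They do not apply to a machine that performs a separate vigilance test at every node before the competition, and they say nothing about typical inputs. Theorem 3 concerns the trial-by-trial model of Section 2. We have not constructed differential equations that realize its filter.

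## APPENDIX

*Discrete Markov Inequality* [12, 13]

Let $P$ be a real polynomial of degree at most $D$, where $D\ge1$, and let $J\ge102D^2$ be an integer. If $P(1),\dots,P(J)$ lie in an interval of length $\Delta$, then

$$|P'(x)|\le\Delta/100\qquad(0\le x\le J+1). \tag{A1}$$

To verify this, let $K$ be the maximum of $|P'|$ on $[0,J+1]$. Every point of that interval is within distance $1$ of one of $1,\dots,J$. The range of $P$ there thus has length at most $\Delta+2K$. Markov's inequality [17] bounds $|P'|$ by $D^2$ times the length of the range, divided by the length of the interval. Hence $K\le(\Delta+2K)/102$, which is (A1).

*Functions on Algebraic Curves*

Let $u$ be a prime power. Garcia and Stichtenoth [18] construct, for each $i\ge1$, a function field over $\mathbb F_{u^2}$ with genus $\Gamma\le u^i$ and at least $(u-1)u^i$ rational places. For $u>2$, single out one rational place $P_\infty$, and label $m=(u-2)u^i$ others by $1,\dots,m$. Then $\Gamma\le m/(u-2)$.

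Consider the functions with no poles outside $P_\infty$. Let $\deg f$ denote the pole order at $P_\infty$, with $\deg0=-\infty$. Let $R_j$ be the vector space of these functions with $\deg f\le j$. The following properties are standard [19, Chap. 1].

(F1) We have $\deg(fg)=\deg f+\deg g$ and $\deg(f+g)\le\max\{\deg f,\deg g\}$, with equality when the two degrees differ. A nonzero $f$ vanishes at no more than $\deg f$ of the $m$ labelled places.

(F2) If $j\ge2\Gamma-1$, then $\dim R_j=j+1-\Gamma$.

(F3) If $j-d\ge2\Gamma-1$, the values of a uniform element of $R_j$ at any $d$ labelled places are independent and uniform.

Property (F2) is a case of the Riemann–Roch theorem. By the same theorem, the functions in $R_j$ that vanish at the $d$ given places form a space of dimension $j-d+1-\Gamma$. Evaluation at those places is therefore onto, which gives (F3).
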